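\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\av}{\mathsf E}
\newcommand{\tree}{\mathcal T}
\newcommand{\leaves}{\mathrm{leaves}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\rt}{\mathtt{root}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{WildWood generalizes: sharp oracle inequalities in deviation for subtree aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the generalization error of WildWood (WW), a Random Forest in which each tree averages all its subtrees with exponential weights computed on out-of-bag samples. The known oracle inequality for WW controls the loss of one tree on these same samples. We prove that, at a high enough temperature, it holds for the generalization error with high probability, with the same leading constant one and the same complexity term, up to a deviation term. The bound extends to the whole forest, and a variant holds leaf by leaf. For general dictionaries, exponential weights admit no such inequality at a fast rate, whatever the temperature. The results cover greedy trees and every distribution, in bounded regression and in classification with the log-loss. Lower bounds show that our condition on the temperature has the right order.
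\end{abstract}

\section{Introduction}

This paper studies WildWood (WW), the Random Forest algorithm of Ga\"iffas, Merad and Yu~\cite{ww}. WW grows a tree $\tree$ on a bootstrap sample, and averages the predictions $\hat y_T$ of all its subtrees $T$ with exponential weights computed on the $n$ out-of-bag samples. For an $\eta$-exp-concave loss $\ell$, Theorem~2 of~\cite{ww} states that this average $\hat f$ satisfies
\begin{equation}\label{eq:old}
\frac1n\sum_{i\in I_{\mathtt{oob}}}\ell(\hat f(x_i),y_i)\leq\min_{T\subset\tree}\Big\{\frac1n\sum_{i\in I_{\mathtt{oob}}}\ell(\hat y_T(x_i),y_i)+\frac{\|T\|\log2}{\eta(n+1)}\Big\},
\end{equation}
where $\|T\|$ measures the size of $T$. This is a bound on the training loss of the aggregation step. Its authors leave open both the generalization error and the passage from one tree to the forest.

Our contributions are the following. Firstly, we replace both empirical losses in~\eqref{eq:old} by the generalization error $R$. For a suitable temperature $1/\eta$, with probability at least $1-4e^{-t}$,
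\[
R(\hat f)\leq\min_{T\subset\tree}\Big\{R(\hat y_T)+\frac{\|T\|\log2+\sqrt{\|T\|t}+t}{\eta n}\Big\}.
\]
No margin or Bernstein condition is assumed, and no subtree needs to be close to the Bayes predictor. Secondly, we prove a leafwise inequality, in which gains on some cells cannot offset losses on others. It also applies when the growth of the tree looks at out-of-bag samples, as it does in~\cite{ww}. Moreover, we obtain a bound for the forest whose remainder does not grow with the number of trees. Finally, we show that the order of the temperature cannot be improved, and that a logarithmic factor appearing in classification is unavoidable for any estimator.

\paragraph{Related works.}
For a general dictionary, exponential weights are optimal in expectation once they are averaged over sample sizes~\cite{catoni,jrt}. H\o gsgaard, Rebeschini and Wegel~\cite{hrw} recently removed this averaging, for bounded, Lipschitz and strongly convex losses at a large constant temperature. Their result is in expectation, and necessarily so: in deviation, exponential weights are suboptimal at every temperature, with an excess risk of order $n^{-1/2}$~\cite{lm,hrw}. The general fast-rate deviation bounds for them need a Bernstein condition~\cite{lm} or a leading constant larger than one~\cite{drxz}. The star algorithm~\cite{audibert} and $Q$-aggregation~\cite{drz,lr} are optimal in deviation for Lipschitz and strongly convex losses. They are different estimators, context tree weighting does not compute them, and their guarantees are not leafwise.

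For trees, the risk bounds of Aggregated Mondrian Forests~\cite{amf} are in expectation, concern averaged iterates and carry a factor $\log n$. Nguyen and Kpotufe~\cite{nk} aggregate subtrees for the $0$--$1$ loss and reach the order of the excess risk of the best pruning. The oracle inequalities for pruned regression trees in~\cite{gn}, and for optimal trees in~\cite{xgt}, multiply the approximation error by a constant larger than one.

Totally ordered families are known to be easier than general ones. Bartlett~\cite{bartlett} obtains leading constant one for penalized selection among nested convex models, and Golubev and Ostrovski~\cite{go} prove concentration for exponential weights over ordered smoothers in a Gaussian model. Subtrees are not totally ordered, but they are closed under unions and intersections, and we exploit this in a similar spirit. We also borrow two standard ideas: exp-concavity gives a Bernstein inequality within a convex model~\cite{vanerven}, and the gap in Jensen's inequality can absorb a variance term~\cite{audibert,drz,lr}.

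\paragraph{Limitations.}
Our numerical constants are large and do not cover the default temperatures of WW. Unlike~\eqref{eq:old}, our theorems need a bounded loss and reasonably accurate node forecasts; we verify both for the forecasts of WW. Feature bins are treated as fixed in advance. The forest is compared with the average risk of pruned trees, and not with the risk of their average.

\section{WildWood and its generalization error}

We observe $N$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$. Predictions lie in a convex set $\hat{\mathcal Y}$. The loss $\ell$ takes values in $[0,b]$ and is $\beta$-exp-concave, meaning that $a\mapsto e^{-\beta\ell(a,y)}$ is concave for every $y$. In particular it is convex in $a$. We put
\[
\kappa=b+2/\beta\qquad\text{and}\qquad R(f)=\E\,\ell(f(X),Y).
\]
We always condition on the bootstrap indices. Each tree then has a fixed set $I_{\mathtt{oob}}$ of $n\geq2$ out-of-bag samples, which are independent of its in-bag samples.

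\subsection{Random decision trees}

\paragraph{Subtrees.}
Let $\tree$ be a finite binary tree. Each node $v$ has a cell $C_v$ and a forecast $\hat y_v\in\hat{\mathcal Y}$. The cell of an interior node $v$ is partitioned by those of its children $v0$ and $v1$. A subtree rooted at $v$ is obtained by pruning the part $\tree_v$ of $\tree$ below $v$, so that each node keeps zero or two children. We write $T\subset\tree_v$ for such a subtree, and $T\subset\tree$ when $v=\rt$. The predictor $\hat y_T$ equals $\hat y_u$ on $C_u$ for each leaf $u$ of $T$.

Let $|T|$ be the number of leaves of $T$, and let $\|T\|$ be the number of its nodes that are not leaves of $\tree$. Then $|T|-1\leq\|T\|\leq2|T|-1$. If $S,T\subset\tree$, then $S\cap T$ and $S\cup T$ are subtrees, and $|S\cup T|\leq|S|+|T|$.

\paragraph{Tree growth.}
We consider two settings. Neither restricts the splitting criterion or the feature subsampling.
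\begin{itemize}
\item[(G1)] The tree and its forecasts are independent of the out-of-bag samples.
\item[(G2)] The tree may depend on all the data. It has at most $n$ leaves, and its splits belong to a fixed set of $Q$ candidates. The forecast of a node depends only on its cell and on the in-bag samples.
\end{itemize}
The algorithm of~\cite{ww} discards a split that leaves a child without out-of-bag samples, so it satisfies (G2). The aggregation is well defined without this rule, and dropping it gives (G1). With $d$ numerical features and $b_{\max}$ bins, one can take $Q=db_{\max}$. Categorical features are covered by $Q=d2^{b_{\max}}$.

Put $H=\log(8Q)$. At most $(4Q)^{k-1}$ trees with $k$ leaves can be built from the candidates. Hence, summing over all these trees,
\begin{equation}\label{eq:kraft}
\sum_Te^{-H|T|}\leq1.
\end{equation}

\subsection{Prediction function: exponential weights over subtrees}

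Let $L_v=\sum_{i\in I_{\mathtt{oob}}:\,x_i\in C_v}\ell(\hat y_v,y_i)$ and $L_T=\sum_{v\in\leaves(T)}L_v$. The prior $\pi(T)=2^{-\|T\|}$ is a probability on the subtrees rooted at any given node. For $\eta>0$, define
\[
\Phi_v=-\frac1\eta\log\sum_{T\subset\tree_v}\pi(T)e^{-\eta L_T},\qquad
\rho_v(T)=\pi(T)e^{-\eta(L_T-\Phi_v)},\qquad
\hat f_v=\sum_{T\subset\tree_v}\rho_v(T)\hat y_T .
\]
The prediction function of the tree is $\hat f=\hat f_\rt$. That of the forest is the mean $\hat g$ of the prediction functions of $M$ trees.

Put $\alpha_v=\rho_v(\{v\})$, which equals $1$ at the leaves of $\tree$. At an interior node, the prior stops with probability $1/2$, and otherwise continues independently in the two children. Likewise, $\rho_v$ stops with probability $\alpha_v$, and otherwise continues according to $\rho_{v0}\otimes\rho_{v1}$. We have
\begin{equation}\label{eq:rec}
\begin{gathered}
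\hat f_v=\alpha_v\hat y_v+(1-\alpha_v)\hat f_{va}\quad\text{on }C_{va},\quad a\in\{0,1\},\\
\Phi_v=L_v+\eta^{-1}\log(2\alpha_v)=\Phi_{v0}+\Phi_{v1}+\eta^{-1}\log\big(2(1-\alpha_v)\big).
\end{gathered}
\end{equation}
This is the context tree weighting recursion~\cite{wst,hs}, in the form of~\cite[Theorem~1]{ww}. It computes all the weights in one pass over the nodes.

\section{Theoretical guarantees}\label{sec:theory}

Let $R_v(f)=\E[\ell(f(X),Y)\mathbf 1_{X\in C_v}]$, and let $R_v^*$ be the infimum of $R_v$ over constant predictions. These may range over $\hat{\mathcal Y}$ or over a larger set. Then $R_T^*=\sum_{v\in\leaves(T)}R_v^*$ is the best risk of a function that is constant on the leaves of $T$. Given $A>0$ and $t\geq1$, we consider the accuracy condition
\begin{equation}\label{eq:A}
R(\hat y_T)-R_T^*\leq A\,\frac{|T|+t}{n}\qquad\text{for all }T\subset\tree.\tag{A}
\end{equation}
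It involves estimation errors only. Proposition~\ref{prop:A} below shows that WW satisfies it under every distribution.

\begin{theorem}[Oracle inequality for the generalization error]\label{thm:main}
Assume \textup{(G1)} and
\begin{equation}\label{eq:temp1}
1/\eta\geq\max\big\{10^4\kappa,\ 100\sqrt{\kappa A}\big\}.
\end{equation}
For every $t\geq1$, there is an event of probability at least $1-3e^{-t}$ on which~\eqref{eq:A} implies
\begin{equation}\label{eq:main}
R(\hat f)\leq\min_{T\subset\tree}\Big\{R(\hat y_T)+\frac{\|T\|\log2+\sqrt{\|T\|t}+t}{\eta n}\Big\}.
\end{equation}
\end{theorem}

The proof also gives a bound that can be computed from the data. Under the same conditions and with the same confidence,
\begin{equation}\label{eq:certificate}
R(\hat f)\leq\frac{\Phi_\rt}{n}+b\sqrt{\frac t{2n}}+\frac t{\eta n}.
\end{equation}
WW already computes $\Phi_\rt$, and the two other terms do not involve the size of any subtree.

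The next result is local. Because of the positive parts, a large excess risk on one leaf cannot be compensated on another.

\begin{theorem}[Leafwise oracle inequality]\label{thm:leaf}
Assume either \textup{(G1)} and~\eqref{eq:temp1}, or \textup{(G2)} and
\begin{equation}\label{eq:temp2}
1/\eta\geq\max\big\{10^5\kappa H(\log_2n)^2,\ A\big\}.
\end{equation}
For every $t\geq1$, there is an event of probability at least $1-2e^{-t}$ on which~\eqref{eq:A} implies that, for all $T\subset\tree$,
\[
\sum_{v\in\leaves(T)}\big(R_v(\hat f)-R_v^*\big)_+\leq R(\hat y_T)-R_T^*+\frac{3|T|+t}{\eta n}.
\]
In particular, $R(\hat f)\leq\min_{T\subset\tree}\{R(\hat y_T)+(3|T|+t)/(\eta n)\}$.
\end{theorem}

A node $v$ of depth $j$ is a leaf of a subtree with $j+1$ leaves. Hence $R_v(\hat f)-R_v^*\leq(A+3/\eta)(j+1+t)/n$, simultaneously for all nodes. This is a multi-group guarantee for hierarchical groups in the sense of~\cite{dh}, here against constant predictions and at a fast rate.

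We now turn to the forecasts of WW. They are computed from $n'$ in-bag samples, of which $n_v$ fall in $C_v$.
\begin{itemize}
\item \emph{Classification.} There are $K$ classes and $\ell(a,y)=-\log a(y)$. The forecast is $\hat y_v(j)=(n_v(j)+1/2)/(n_v+K/2)$, where $n_v(j)$ counts the samples of class $j$ in $C_v$. We take for $\hat{\mathcal Y}$ the probability vectors with entries at least $1/(2N+K)$, so that $\kappa=2+\log(2N+K)$. The infimum $R_v^*$ is over \emph{all} probability vectors.
\item \emph{Regression.} Labels and predictions lie in $[-B,B]$ and $\ell(a,y)=(a-y)^2$. The forecast is the mean label in $C_v$, or $0$ if $n_v=0$. Here $b=4B^2$ and $\beta=1/(8B^2)$, so that $\kappa=20B^2$. We put $K=1$.
\end{itemize}
Following~\cite{wa}, a tree is \emph{honest} if its splits are independent of these $n'$ samples. The condition $n\leq2n'$ below is mild. The bootstrap gives $n\approx0.37N$ and about $0.63N$ in-bag samples, so it typically holds even if half of the latter are reserved for the splits.

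\begin{proposition}[Accuracy of the forecasts]\label{prop:A}
Consider classification or regression, with splits among $Q$ fixed candidates and $n\leq2n'$. For every distribution and every $t\geq1$, condition~\eqref{eq:A} holds with probability at least $1-e^{-t}$ for $A=8\kappa(K+H)$. For an honest tree, $H$ can be replaced by $\log8$.
\end{proposition}

Thus Theorem~\ref{thm:leaf} applies to the growth rule of~\cite{ww} as published, with $1/\eta=10^5\kappa(K+H)(\log_2n)^2$. Under (G1), we get the following bound for the forest.

\begin{corollary}[Classification and regression forests]\label{cor:forest}
Consider $M$ trees $\tree_1,\dots,\tree_M$, each satisfying \textup{(G1)} and the assumptions of Proposition~\ref{prop:A}. Let $\underline n$ be their smallest number of out-of-bag samples. Take
\[
1/\eta=\kappa\max\big\{10^4,\ 300\sqrt{K+H}\big\}.
\]
Let $\delta\in(0,1)$ and $t=2\log(4/\delta)$. With probability at least $1-\delta$, for all subtrees $T_m\subset\tree_m$ and all functions $g_m$ constant on the leaves of $T_m$,
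\begin{align}
R(\hat g)&\leq\frac1M\sum_{m=1}^MR(\hat y_{T_m})+\frac{k\log2+\sqrt{kt}+t}{\eta\,\underline n},\label{eq:forest1}\\
R(\hat g)&\leq\frac1M\sum_{m=1}^MR(g_m)+C\kappa(K+H)\frac{k+t}{\underline n},\label{eq:forest2}
\end{align}
where $k=\frac1M\sum_m\|T_m\|$ and $C$ is a universal constant. For honest trees, $H$ can be replaced by $\log8$.
\end{corollary}

For honest regression trees, the temperature is a constant multiple of $B^2$ and the remainder in~\eqref{eq:forest2} is of order $B^2(k+t)/\underline n$. This is the parametric rate for a partition known in advance, with no logarithm of $n$ or $d$.

Corollaries~1 and~2 of~\cite{ww} aim at an in-sample version of~\eqref{eq:forest2}, but their proofs treat the forecasts as if they were fitted on the out-of-bag samples. For a tree reduced to its root, the second one would say that the in-bag mean minimizes the out-of-bag loss. Proposition~\ref{prop:A} accounts for the missing estimation error.

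We end with two lower bounds. The first shows that the term $\sqrt A$ in~\eqref{eq:temp1} has the right order. In particular, the assumptions of~\eqref{eq:old} alone do not imply~\eqref{eq:main}.

\begin{proposition}[The temperature]\label{prop:temp}
Consider the squared loss on $[-1,1]$. Let $A\geq1$, $t\geq\max\{7,\log A\}$ and $1/\eta\leq\sqrt A/20$. For all large $n$, there are a distribution and a fixed tree, with fixed forecasts satisfying~\eqref{eq:A}, for which~\eqref{eq:main} fails with probability larger than $3e^{-t}$.
\end{proposition}

The second shows that, in classification, the factor $\kappa\approx\log N$ in~\eqref{eq:forest2} cannot be removed by any method.

\begin{proposition}[The logarithm in classification]\label{prop:log}
Consider two classes and the log-loss. Let $\tree$ be the complete tree of depth $D\geq6$, with nonempty cells, and let $N=4^D$ and $t=D$. Suppose that an estimator $\tilde f$ based on $N$ samples satisfies, for some $C>0$ and every distribution,
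\[
\P\Big(R(\tilde f)\leq\min_{T\subset\tree}\Big\{R_T^*+C\,\frac{|T|+t}N\Big\}\Big)\geq1-4e^{-t}.
\]
Then $C\geq(\log N-10)/98$.
\end{proposition}

Theorems~\ref{thm:main} and~\ref{thm:leaf} are proved in Section~\ref{sec:proof-main}, and the other results in Section~\ref{sec:proof-other}.

\section{Conclusion}

Exponential weights are suboptimal in deviation over general dictionaries. Over the subtrees of a tree with accurate forecasts, they satisfy fast-rate oracle inequalities with leading constant one and high probability, both globally and leaf by leaf. This gives generalization bounds for WildWood at no additional computational cost. It remains open whether comparable bounds hold for its forecasts at the default temperatures, and whether the factor $(\log_2n)^2$ is needed under (G2).

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:leaf}}\label{sec:proof-main}

The proofs have two main ingredients. The first is that two subtrees can be compared inside the convex model of functions constant on the leaves of their union. This gives a Bernstein-type inequality, with an error proportional to the number of leaves (Lemmas~\ref{lem:curv} and~\ref{lem:event}).

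The prior cannot pay for this error directly. It is a critical branching process, so a distribution on subtrees can have many leaves on average and zero divergence from $\pi$. The second ingredient deals with this. At a node where $\alpha_v$ is not small, the Jensen gap controls everything below $v$ (Lemma~\ref{lem:stop}). At any other node, $\rho_v$ spends a fixed amount of divergence from the prior, and this pays for the error (Lemma~\ref{lem:trunc}).

\paragraph{Notation.}
Put $\theta=1/\eta$ and $s=\theta/50$. Put $\sigma=s$ in the case of (G1) and~\eqref{eq:temp1}, and $\sigma=200\kappa$ in the case of (G2) and~\eqref{eq:temp2}. With $\eps=2\kappa/\sigma$, both cases give
\begin{equation}\label{eq:param}
\sigma\geq200\kappa,\qquad\eps\leq0.01,\qquad2\eps A\leq0.02\,\theta.
\end{equation}
We rescale risks by $n$:
\[
r(f)=nR(f),\quad r_v(f)=nR_v(f),\quad r_v=r_v(\hat y_v),\quad r_T=\sum_{v\in\leaves(T)}r_v,
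\]
and likewise $r_v^*=nR_v^*$ and $r_T^*=nR_T^*$. Define a pseudo-distance by
\[
d_v^2(f,g)=n\,\E\big[(\ell(f(X),Y)-\ell(g(X),Y))^2\,\mathbf 1_{X\in C_v}\big].
\]
For $S,T\subset\tree_v$, write $d(T,S)=d_v(\hat y_T,\hat y_S)$ and
\[
\nu(T,S)=(r_T-r_S)-(L_T-L_S),\qquad Z(T,S)=\nu(T,S)-d^2(T,S)/\sigma .
\]
Finally, let
\[
\xi_v=\log\sum_{T\subset\tree_v}\pi(T)e^{Z(T,\{v\})/s},\qquad\Xi(T)=s\sum_{v\in\leaves(T)}(\xi_v)_+ .
\]
The symbol $\av$ denotes an average over an auxiliary random subtree, the data being fixed. We often use that, for $T\subset\tree_v$,
\begin{equation}\label{eq:phi}
\Phi_v\leq L_T+\theta\|T\|\log2\leq L_T+1.4\,\theta|T|,\qquad\text{and in particular}\quad\Phi_v\leq L_v+0.7\,\theta .
\end{equation}

\begin{lemma}\label{lem:curv}
If $f=\sum_jp_jf_j$ is a convex combination of $\hat{\mathcal Y}$-valued predictors, then
\begin{equation}\label{eq:gap}
\sum_jp_jd_v^2(f_j,f)\leq\kappa\Big(\sum_jp_jr_v(f_j)-r_v(f)\Big).
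\end{equation}
Moreover, \eqref{eq:A} implies that for all $S,T\subset\tree$,
\begin{equation}\label{eq:union}
d^2(T,S)\leq2\kappa(r_T+r_S-2r_{T\cup S})+4\kappa A(|T|+|S|+t).
\end{equation}
\end{lemma}

\begin{proof}
We have $e^{-z}-1+z\geq z^2/(2+z_+)$ for all real $z$. For $z\leq0$, this is Taylor's formula. For $z\geq0$, it is equivalent to $(2+z)e^{-z}+z-2\geq0$, and this function vanishes at $0$ and is nondecreasing.

Fix $(x,y)$ and put $z_j=\ell(f_j(x),y)-\ell(f(x),y)\leq b$. By exp-concavity,
\[
0\geq\sum_jp_j(e^{-\beta z_j}-1)\geq-\beta\sum_jp_jz_j+\frac{\beta^2}{2+\beta b}\sum_jp_jz_j^2 .
\]
So $\sum_jp_jz_j^2\leq\kappa\sum_jp_jz_j$, and integration gives~\eqref{eq:gap}.

Apply~\eqref{eq:gap} to $f=(\hat y_T+\hat y_S)/2$. The triangle inequality gives $d^2(T,S)\leq2\kappa(r_T+r_S-2r(f))$. As $f$ is constant on the leaves of $T\cup S$, we have $r(f)\geq r^*_{T\cup S}\geq r_{T\cup S}-A(|T|+|S|+t)$.
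\end{proof}

\begin{lemma}\label{lem:event}
There is an event of probability at least $1-2e^{-t}$ on which~\eqref{eq:A} implies that, for all $S,T\subset\tree$,
\begin{align}
\Xi(T)&\leq\theta\,(0.042|T|+0.02\,t),\label{eq:E1}\\
\nu(T,S)&\leq\eps(r_T+r_S-2r_{T\cup S})+0.05\,\theta(|T|+|S|+t).\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:param} and~\eqref{eq:union}, it is enough to prove that, with the stated probability, for all $S,T\subset\tree$,
\begin{equation}\label{eq:events}
\sum_{v\in\leaves(T)}(\xi_v)_+\leq2.1|T|+t\qquad\text{and}\qquad Z(T,S)\leq s\,(1.4|T|+1.4|S|+t).
\end{equation}
We use two facts. First, let $S$ and $T$ be trees whose predictors do not depend on the out-of-bag samples. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, the independence of these samples gives
\begin{equation}\label{eq:mgf}
\E\exp\big(\nu(T,S)/\gamma-d^2(T,S)/\gamma^2\big)\leq1\qquad\text{for every }\gamma\geq b.
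\end{equation}
Second, let $W\subset\leaves(T)$, and let $U$ be obtained from $T$ by attaching at each $v\in W$ an independent subtree $T_v\subset\tree_v$ drawn from $\pi$. The cells of $W$ are disjoint, so $Z(U,T)=\sum_{v\in W}Z(T_v,\{v\})$. Therefore
\begin{equation}\label{eq:graft}
\prod_{v\in W}e^{\xi_v}=\av\,e^{Z(U,T)/s}.
\end{equation}

\emph{Case \textup{(G1)}.} Condition on the tree and its forecasts. As $\sigma=s$, the product~\eqref{eq:graft} has expectation at most $1$ by~\eqref{eq:mgf}. So each of the variables
\[
\sum_{T\subset\tree}\pi(T)2^{-|T|}\prod_{v\in\leaves(T)}(1+e^{\xi_v})\qquad\text{and}\qquad\sum_{S,T\subset\tree}\pi(S)\pi(T)e^{Z(T,S)/s}
\]
has expectation at most $1$. By Markov's inequality, both are at most $e^t$ with probability at least $1-2e^{-t}$. This gives~\eqref{eq:events}, because $e^{\xi_+}\leq1+e^\xi$ and $\|T\|\leq2|T|$.

\emph{Case \textup{(G2)}.} Put $h=\log_2n\geq1$ and $\lambda=\sigma H/s$. By~\eqref{eq:temp2}, $\lambda\leq1/(10h^2)$, and so $\sigma\leq s$. Condition on the in-bag samples. By~\eqref{eq:kraft}, \eqref{eq:mgf} and Markov's inequality, with probability at least $1-e^{-t}$, all pairs of trees built from the candidate splits satisfy
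\begin{equation}\label{eq:all}
Z(T,S)\leq\sigma\big(H(|T|+|S|)+t\big)\leq s\big(\lambda(|T|+|S|)+t\big).
\end{equation}
This gives the second part of~\eqref{eq:events}. For the first part, we claim that
\[
G_v:=\sum_{T\subset\tree_v}\pi(T)e^{\lambda(|T|-1)}\leq1+2\lambda h_v\leq1.2,\qquad\text{where }h_v=\log_2|\tree_v|\leq h.
\]
At a leaf, $G_v=1$. At an interior node, $G_v=\frac12+\frac12e^\lambda G_{v0}G_{v1}$, and $h_{v0}+h_{v1}\leq2(h_v-1)$ by concavity of the logarithm. By induction, and since $4\lambda^2h^2\leq0.4\lambda$ and $e^\lambda-1\leq1.1\lambda$,
\[
e^\lambda G_{v0}G_{v1}\leq1+4\lambda(h_v-1)+4\lambda^2h^2+1.44(e^\lambda-1)\leq1+4\lambda h_v .
\]
This proves the claim. In~\eqref{eq:graft}, we have $|U|=|T|+\sum_{v\in W}(|T_v|-1)$. Hence~\eqref{eq:all} yields $\sum_{v\in W}\xi_v\leq2\lambda|T|+t+|W|\log1.2$ for every $W\subset\leaves(T)$, which implies the first part of~\eqref{eq:events}.
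\end{proof}

The next two lemmas are deterministic.

\begin{lemma}\label{lem:stop}
If $\alpha_v\geq1/16$, then $r_v(\hat f_v)-r_v\leq\Phi_v-L_v+s\xi_v$.
\end{lemma}

\begin{proof}
Draw $T$ from $\rho_v$, and let $J=\av r_T-r_v(\hat f_v)\geq0$. By~\eqref{eq:gap}, $\av d_v^2(\hat y_T,\hat f_v)\leq\kappa J$. The subtree $\{v\}$ has mass at least $1/16$, so $d_v^2(\hat y_v,\hat f_v)\leq16\kappa J$. By Minkowski's inequality,
\[
\av d^2(T,\{v\})\leq25\kappa J\leq\sigma J .
\]
The Donsker--Varadhan inequality gives $\av Z(T,\{v\})\leq s\,\kl(\rho_v,\pi)+s\xi_v$. Consequently,
\[
r_v(\hat f_v)-r_v=\av r_T-r_v-J\leq\av L_T-L_v+s\,\kl(\rho_v,\pi)+s\xi_v .
\]
We conclude with $s\leq\theta$ and the identity $\Phi_v=\av L_T+\theta\,\kl(\rho_v,\pi)$.
\end{proof}

We now define a truncated random subtree $U_v\subset\tree_v$, recursively. If $\alpha_v\geq1/16$, which includes the leaves of $\tree$, then $U_v=\{v\}$. Otherwise, $U_v=\{v\}$ with probability $\alpha_v$, and $U_v=\{v\}\cup U_{v0}\cup U_{v1}$ with probability $1-\alpha_v$. All these choices are independent.

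\begin{lemma}\label{lem:trunc}
For every node $v$,
\begin{align}
r_v(\hat f_v)-\Phi_v&\leq\av\big[r_{U_v}-L_{U_v}+\Xi(U_v)-0.45\,\theta(|U_v|-1)\big],\label{eq:T1}\\
r_v(\hat f_v)&\leq\av\big[r_{U_v}+\Xi(U_v)+0.7\,\theta|U_v|\big],\label{eq:T2}\\
\av L_{U_v}&\leq\Phi_v+2.1\,\theta\,\av|U_v|.\label{eq:T3}
\end{align}
\end{lemma}

\begin{proof}
We use induction from the leaves. Suppose first that $\alpha_v\geq1/16$. By~\eqref{eq:rec}, $-\theta\log8\leq\Phi_v-L_v\leq\theta\log2$; at a leaf of $\tree$ this difference is $0$. The three claims follow from these bounds and Lemma~\ref{lem:stop}.

Suppose now that $\alpha=\alpha_v<1/16$. By~\eqref{eq:rec} and convexity,
\begin{equation}\label{eq:step1}
r_v(\hat f_v)\leq\alpha r_v+(1-\alpha)\big(r_{v0}(\hat f_{v0})+r_{v1}(\hat f_{v1})\big).
\end{equation}
The function $\alpha\log(2\alpha)+(1-\alpha)\log(2(1-\alpha))$ decreases on $(0,1/2)$ and exceeds $0.45$ at $1/16$. Averaging the two expressions of $\Phi_v$ in~\eqref{eq:rec} therefore gives
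\begin{equation}\label{eq:step2}
\Phi_v\geq\alpha L_v+(1-\alpha)(\Phi_{v0}+\Phi_{v1})+0.45\,\theta .
\end{equation}
When $U_v\neq\{v\}$, each of $r_{U_v}$, $L_{U_v}$, $\Xi(U_v)$ and $|U_v|$ is the sum of its values on $U_{v0}$ and $U_{v1}$. In particular $|U_v|-1=(|U_{v0}|-1)+(|U_{v1}|-1)+1$. With the induction hypothesis and $\Xi\geq0$, we obtain~\eqref{eq:T2} from~\eqref{eq:step1}, \eqref{eq:T3} from~\eqref{eq:step2}, and~\eqref{eq:T1} from their difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the tree and its forecasts, assume~\eqref{eq:A}, and work on the event of Lemma~\ref{lem:event}. Let $P$ minimize $r_T+3\theta|T|$ over $T\subset\tree$, and put $p=|P|$. The subtree $P$ does not depend on the out-of-bag samples. Comparing it with $T$ and with $T\cup P$ gives, for all $T\subset\tree$,
\begin{equation}\label{eq:pivot}
3\theta p\leq r_T-r_P+3\theta|T|\qquad\text{and}\qquad r_T+r_P-2r_{T\cup P}\leq r_T-r_P+6\theta|T| .
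\end{equation}

\emph{Step 1: comparison with $P$.}
Let $U=U_\rt$, $m=\av|U|$, $\Gamma=\av r_U-r_P$ and $\bar\nu=\av\,\nu(U,P)$. By~\eqref{eq:T3} and~\eqref{eq:phi},
\[
\Gamma=\bar\nu+\av L_U-L_P\leq\bar\nu+1.4\,\theta p+2.1\,\theta m .
\]
By~\eqref{eq:pivot}, $3\theta p\leq\Gamma+3\theta m$. It follows that $\Gamma+6\theta m\geq0$ and $1.6\,\theta p\leq\bar\nu+5.1\,\theta m$. We apply~\eqref{eq:E2} and~\eqref{eq:pivot}, and then insert the bounds on $\Gamma$ and on $p$:
\begin{align*}
\bar\nu&\leq0.01(\Gamma+6\theta m)+0.05\,\theta(m+p+t)\\
&\leq0.01\,\bar\nu+\theta(0.131\,m+0.064\,p+0.05\,t)\\
&\leq0.05\,\bar\nu+\theta(0.335\,m+0.05\,t).
\end{align*}
So $\bar\nu\leq\theta(0.36\,m+0.06\,t)$. Since $\av[r_U-L_U]=r_P-L_P+\bar\nu$, inequalities~\eqref{eq:T1} and~\eqref{eq:E1} give
\begin{equation}\label{eq:key}
\begin{aligned}
r(\hat f)-\Phi_\rt&\leq r_P-L_P+\theta\big(0.402\,m+0.08\,t-0.45(m-1)\big)\\
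&\leq r_P-L_P+0.53\,\theta t .
\end{aligned}
\end{equation}
Hoeffding's inequality for $r_P-L_P$ turns~\eqref{eq:key} into~\eqref{eq:certificate}.

\emph{Step 2: from $P$ to the oracle.}
Let $S$ minimize the right-hand side of~\eqref{eq:main}. It does not depend on the out-of-bag samples either. Comparing it with $P$ gives
\[
r_S-r_P\leq\theta\big(1.4\,p+\sqrt{2pt}\big)\leq\theta(1.9\,p+t).
\]
With the first part of~\eqref{eq:pivot}, this yields $p\leq3|S|+t$, and then $r_S-r_P\leq\theta(6|S|+3t)$. By~\eqref{eq:union}, \eqref{eq:pivot} and~\eqref{eq:temp1},
\[
d^2(S,P)\leq2\kappa\theta(12|S|+3t)+4\kappa A(4|S|+2t)\leq10^{-4}\theta^2(40|S|+14t).
\]
As $|S|\leq\|S\|+t$, we get $d^2(S,P)\leq54\cdot10^{-4}\theta^2(\|S\|+t)$. Apply~\eqref{eq:mgf} to the single pair $(P,S)$, with $\gamma=\max\{b,d(S,P)/\sqrt t\}$. With probability at least $1-e^{-t}$,
\[
\nu(P,S)\leq2\,d(S,P)\sqrt t+bt\leq0.15\,\theta\big(\sqrt{\|S\|t}+t\big).
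\]
Finally, \eqref{eq:key} and~\eqref{eq:phi} give
\[
r(\hat f)\leq r_S+\theta\|S\|\log2+\nu(P,S)+0.53\,\theta t,
\]
and~\eqref{eq:main} follows after dividing by $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaf}]
Work on the event of Lemma~\ref{lem:event} and assume~\eqref{eq:A}. Fix any $S\subset\tree$ and put $k=|S|$. Draw $T$ from $\rho_\rt$ and let $V=T\cap S$.

On a leaf $v$ of $S$, the predictor $\hat f$ is a convex combination of $\hat f_v$ and of the forecasts of the strict ancestors of $v$. The law of $\hat y_V$ on $C_v$ has the same weights, with $\hat y_v$ in place of $\hat f_v$. By convexity,
\[
r_v(\hat f)\leq\av r_v(\hat y_V)+\big(r_v(\hat f_v)-r_v\big)_+ .
\]
Since $\av r_v(\hat y_V)\geq r_v^*$, we deduce that
\begin{equation}\label{eq:split}
\sum_{v\in\leaves(S)}\big(r_v(\hat f)-r_v^*\big)_+\leq(r_S-r_S^*)+(\av r_V-r_S)+\Delta,
\end{equation}
where $\Delta=\sum_{v\in\leaves(S)}(r_v(\hat f_v)-r_v)_+$.

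\emph{Step 1: stopping above the leaves of $S$.}
For an interior node $u$ of $S$, let $S_u$ be the part of $S$ rooted at $u$. By~\eqref{eq:rec} and~\eqref{eq:phi},
\[
L_u-L_{S_u}\leq1.4\,\theta|S_u|+\theta\log\frac1{2\alpha_u}.
\]
The difference $L_V-L_S$ is the sum of $L_u-L_{S_u}$ over the interior nodes $u$ of $S$ that are leaves of $V$, and the corresponding sizes $|S_u|$ add up to at most $k$. Each of the $k-1$ interior nodes $u$ is a leaf of $V$ with probability at most $\alpha_u$. Since $\alpha\log_+\frac1{2\alpha}\leq\frac1{2e}<0.2$, we obtain $\av L_V-L_S\leq1.6\,\theta k$.

As $V\cup S=S$ and $|V|\leq k$, inequality~\eqref{eq:E2} gives $(1-\eps)(\av r_V-r_S)\leq\theta(1.7\,k+0.05\,t)$. Thus
\begin{equation}\label{eq:above}
\av r_V-r_S\leq\theta(1.72\,k+0.06\,t).
\end{equation}

\emph{Step 2: continuing below the leaves of $S$.}
Let $W$ be the set of leaves $v$ of $S$ such that $r_v(\hat f_v)>r_v$. Let $U$ be obtained from $S$ by attaching $U_v$ at each $v\in W$, and put $m=\av|U|$. Summing~\eqref{eq:T2} over $W$ and using~\eqref{eq:E1} gives
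\[
0\leq\Delta\leq\av r_U-r_S+\theta(m+t).
\]
So $r_S-\av r_U\leq\theta(m+t)$. As $U\cup S=U$, inequality~\eqref{eq:E2} then gives
\[
\av\,\nu(U,S)\leq0.01\,\theta(m+t)+0.05\,\theta(m+k+t).
\]
Now sum~\eqref{eq:T1} over $W$, and use~\eqref{eq:phi} and~\eqref{eq:E1}:
\begin{align*}
\Delta&\leq\sum_{v\in W}(\Phi_v-L_v)+\av\,\nu(U,S)+\av\,\Xi(U)-0.45\,\theta(m-k)\\
&\leq\theta\big(1.2\,k+(0.102-0.45)m+0.08\,t\big)\leq\theta(1.2\,k+0.08\,t).
\end{align*}
With~\eqref{eq:above}, this bounds the right-hand side of~\eqref{eq:split} by $r_S-r_S^*+\theta(3k+t)$, as claimed.
\end{proof}

\section{Proofs of the other results from Section~\ref{sec:theory}}\label{sec:proof-other}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Fix a deterministic tree $T$ with $k$ leaves, and let $\mathcal E_T=n'(R(\hat y_T)-R_T^*)\geq0$. We show below that
\begin{equation}\label{eq:acc}
\E\exp\big(\mathcal E_T/(4\kappa)\big)\leq e^{Kk}.
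\end{equation}
By~\eqref{eq:kraft} and Markov's inequality, with probability at least $1-e^{-t}$, all trees built from the candidate splits then satisfy $\mathcal E_T\leq4\kappa((K+H)|T|+t)$. Since $n\leq2n'$, this gives~\eqref{eq:A}. For an honest tree, condition on its splits. It has at most $4^{k-1}$ subtrees with $k$ leaves, so~\eqref{eq:kraft} holds over its subtrees with $H=\log8$.

In what follows, $v$ ranges over the leaves of $T$ and $\mu_v=\E n_v$.

\emph{Classification.}
Put $\mu_v(j)=\E n_v(j)$, and let $p_v$ be the law of $Y$ given $X\in C_v$. Let $I(a,c)=a\log(a/c)-a+c\geq0$. A direct computation gives
\[
\sum_jI\big(\mu_v(j),n_v(j)+\tfrac12\big)=\mu_v\kl(p_v,\hat y_v)+I\big(\mu_v,n_v+\tfrac K2\big)\geq\mu_v\kl(p_v,\hat y_v),
\]
and the right-hand sides add up to $\mathcal E_T$.

We use the classical inequality $I(a,c)\leq(2+\log_+(a/c))(\sqrt a-\sqrt c)^2$. To check it, put $z=\sqrt{a/c}$. It says that $\frac{(3z-1)(z-1)}{2z^2}-\log z\geq0$ for $z\leq1$, and that $\frac{(3z-1)(z-1)}{4z-2}-\log z\geq0$ for $z\geq1$. Both functions vanish at $1$, and their derivatives are $-\frac{(z-1)^2}{z^3}$ and $\frac{(z-1)^2(3z-1)}{z(2z-1)^2}$.

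Here $a/c\leq2N$. Let $q$ be the law of the pair (leaf, class), and $\hat q$ its empirical version. Since the Kullback--Leibler divergence dominates $\sum(\sqrt q-\sqrt{\hat q})^2$,
\[
\mathcal E_T\leq\kappa\sum_{v,j}\Big(2\big(\sqrt{\mu_v(j)}-\sqrt{n_v(j)}\big)^2+1\Big)\leq\kappa\big(2n'\kl(\hat q,q)+Kk\big).
\]
Agrawal~\cite[Theorem~I.3]{agrawal} proves that the empirical distribution of $n'$ independent draws from a law $q$ on $J$ points satisfies $\E\exp(\gamma n'\kl(\hat q,q))\leq(1-\gamma)^{-(J-1)}$ for $0\leq\gamma<1$. With $\gamma=1/2$ and $J=Kk$, the left-hand side of~\eqref{eq:acc} is at most $2^{Kk}e^{Kk/4}\leq e^{Kk}$.

\emph{Regression.}
Put $e_v=\hat y_v-\E[Y\mid X\in C_v]$, so that $|e_v|\leq2B$. Since $\mu_v\leq2n_v+(\mu_v-2n_v)_+$,
\[
\frac{\mathcal E_T}{16B^2}=\sum_v\frac{\mu_ve_v^2}{16B^2}\leq\frac{F_1+F_2}2,\qquad F_1=\sum_v\frac{n_ve_v^2}{4B^2},\quad F_2=\sum_v\Big(\frac{\mu_v}2-n_v\Big)_+ .
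\]
Given the leaf of each sample, the variables $\sqrt{n_v}\,e_v$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $B^2$, so $\E e^{F_1}\leq2^{k/2}$.

A binomial variable $n_W$ with mean $\mu_W$ satisfies $\E e^{\mu_W/2-n_W}\leq e^{\mu_W(1/e-1/2)}\leq1$. Summing over the $2^k$ sets $W$ of leaves gives $\E e^{F_2}\leq2^k$. By the Cauchy--Schwarz inequality, $\E\exp(\mathcal E_T/(16B^2))\leq2^{3k/4}$. This implies~\eqref{eq:acc}, because $4\kappa\geq16B^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forest}]
The temperature satisfies~\eqref{eq:temp1} for $A=8\kappa(K+H)$. Let $t_m$ be the smallest value of $t\geq1$ for which tree $m$ satisfies both~\eqref{eq:A} and~\eqref{eq:main}. By Proposition~\ref{prop:A} and Theorem~\ref{thm:main}, $\P(t_m>z)\leq\min\{1,4e^{-z}\}$ for all $z$. Hence $\E e^{t_m/2}\leq4$.

By Jensen's inequality, the mean $\bar t$ of the $t_m$ also satisfies $\E e^{\bar t/2}\leq4$, whatever the dependence between the trees. So $\bar t\leq2\log(4/\delta)$ with probability at least $1-\delta$.

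By convexity, $R(\hat g)$ is at most the mean risk of the $M$ trees. Averaging~\eqref{eq:main} at the levels $t_m$, and using $\frac1M\sum_m\sqrt{\|T_m\|t_m}\leq\sqrt{k\bar t}$, we get~\eqref{eq:forest1}. By~\eqref{eq:A}, $R(\hat y_{T_m})\leq R(g_m)+A(\|T_m\|+2t_m)/\underline n$, and~\eqref{eq:forest2} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:temp}]
As in~\cite{lm}, we use two predictors whose risks are nearly tied. Put
\[
a=\sqrt{At/n},\qquad c=\tfrac12\sqrt{t/n},\qquad\mu=(a-c)/2 .
\]
Let $X$ and $\zeta$ be independent random signs, and let $Y=X(\mu+\zeta/2)$. The tree has one split, on the sign of $X$. Its root forecasts $0$ and its leaves forecast $aX$. For large $n$, all these values lie in $[-1,1]$. The forecast of the root is the best constant, and the full tree has estimation error $(a-\mu)^2\leq At/n$. So~\eqref{eq:A} holds.

Both subtrees have prior mass $1/2$, and $L_\rt-L_\tree=a\sum_{i\in I_{\mathtt{oob}}}(\zeta_i-c)$. On the event $\sum_i\zeta_i\geq\sqrt{nt}$, this difference is at least $t\sqrt A/2$. The weight $\alpha$ of the root then satisfies
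\[
\alpha\leq e^{-10t}\leq\frac1{4\sqrt A}=\frac c{2a}.
\]
As $\hat f(X)=(1-\alpha)aX$, on this event
\[
R(\hat f)-R(\hat y_{\{\rt\}})=(1-\alpha)a(c-\alpha a)\geq\frac{3ac}8=\frac{3t\sqrt A}{16n}>\frac{3t}{\eta n}\geq\frac{\log2+\sqrt t+t}{\eta n},
\]
so~\eqref{eq:main} fails. By the central limit theorem, the probability of the event converges to the standard Gaussian tail at $\sqrt t$. This tail is at least $\frac{\sqrt t}{1+t}\frac{e^{-t/2}}{\sqrt{2\pi}}$, which exceeds $3e^{-t}$ for $t\geq7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
We adapt an argument of Mourtada~\cite[Lemma~1]{mourtada} on rare symbols that are not observed. Let $X$ be uniform on $2^D$ points, one in each leaf. Under $P_0$, let $Y=0$. For a leaf $j$, let $P_j$ be the law under which $Y=1$ with probability $q=D2^{-D}/16$ on leaf $j$, and $Y=0$ otherwise. Denote by $N_j$ the number of samples in leaf $j$, and by $\tilde q_j$ the probability that $\tilde f$ gives to class $1$ there.

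Under $P_0$, compare $\tilde f$ with the root. With probability at least $1/2$,
\[
2^{-D}\sum_j\tilde q_j\leq R(\tilde f)\leq2CD/N .
\]
When this happens, at least half of the leaves $j$ satisfy both $\tilde q_j\leq8CD/N$ and $N_j\leq4\cdot2^D$. So there is a fixed $j$ for which the event $E$ that these two bounds hold has $P_0$-probability at least $1/4$.

On samples whose labels are all $0$, the likelihood ratio of $P_j$ to $P_0$ is $(1-q)^{N_j}\geq e^{-2qN_j}$. Hence $E$ has $P_j$-probability at least $e^{-D/2}/4>4e^{-D}$. It therefore meets the event on which the assumed inequality holds under $P_j$.

The smallest subtree having $j$ as a leaf has $D+1$ leaves, and its $R_T^*$ is the Bayes risk of $P_j$. The divergence between Bernoulli laws of means $q$ and $\tilde q_j$ is at least $q(\log(q/\tilde q_j)-1)$. On the intersection of the two events,
\[
3CD\geq N2^{-D}q\Big(\log\frac q{\tilde q_j}-1\Big)\geq\frac D{16}\log\frac{2^D}{128\,eC}.
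\]
Since $\log(128\,eC)\leq C+5$, we get $49C\geq D\log2-5$, which is the claim.
\end{proof}

\end{document}
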